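# Unlimited Sampling with Non-Ideal Folds on Prime Grids: A Hybrid Sampling Theorem and the Least Non-Residue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier–Prony recovery of a trigonometric polynomial of degree $P$ from $K$ modulo samples tolerates folds of any height, but it requires $K\ge 2(P+M+1)$, where $M$ counts all folds. We ask whether it is enough to pay for the $s$ folds that are non-ideal. Suppose that the threshold is known, the samples are noiseless, and a period contains a prime number $p=K-1$ of sampling intervals. We prove that $K\ge 2(P+s+1)+\sqrt{8P}$ samples determine every signal up to a constant, whatever the amplitude and the number of ideal folds, while $K\le 2(P+s+1)$ samples do not. The excess term cannot be replaced by a constant. A single non-ideal fold can always be corrected if and only if the odd integers of absolute value below $K-2P-2$ generate the multiplicative group modulo $p$. Given an amplitude bound and polynomially many accurate bits per sample, a deterministic polynomial-time algorithm attains our sample bound.

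## Frequently Used Symbols

| Symbol | Definition |
|---|---|
| $\lambda$ | Threshold of the analog-to-digital converter (ADC). |
| $\gamma[k]$, $y[k]$, $r[k]$ | Signal samples, modulo samples and residue. |
| $\underline{y}$ | First difference, $\underline y[k]=y[k+1]-y[k]$. |
| $K$, $N=K-1$ | Numbers of samples and of sampling intervals. We write $N=p$ when $N$ is prime. |
| $M$, $s$ | Numbers of folds and of non-ideal folds. |
| $L=K-2P-2$ | Number of out-of-band frequencies. |
| $\kappa$ | Longest run of zero coefficients of $\prod_{j=1}^P(X^2-j^2)$ modulo $p$. |
| $G_p$ | Least odd $x>0$ such that the odd integers in $[-x,x]$ generate $\mathbb F_p^\times$. |

## I. Introduction

In the Unlimited Sensing Framework [2], a signal is folded into the range of an ADC before it is sampled, and the folds are removed afterwards by an algorithm. Two kinds of information make this possible.

- **Arithmetic.** An ideal fold changes the residue by a multiple of $2\lambda$.
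- **Sparsity.** The residue changes at few sampling instants.

Bhandari, Krahmer and Poskitt [1] found that the first property occasionally fails in hardware. They gave a recovery method that uses only the second.

### A. Overview of Fourier–Prony Recovery

Let $g$ be a real, $\tau$-periodic trigonometric polynomial of degree at most $P\ge1$. We take $K$ samples $\gamma[k]=g(k\tau/N)$, $0\le k\le N=K-1$, so that their $N$ differences cover exactly one period. The ADC returns $y=\gamma-r$, and a *fold* is an index $k$ with $\underline r[k]\neq0$. With this convention, the guarantee of [1] reads as follows.

**Theorem 1** (Fourier Domain Reconstruction [1]). *If there are at most $M$ folds and $K\ge2(P+M+1)$, then $g$ can be recovered from $y$ up to a constant.*

On the $L$ out-of-band frequencies, the discrete Fourier transform (DFT) of $\underline y$ is a sum of $M$ exponentials, which Prony's method identifies when $L\ge 2M$. Each fold therefore costs two samples, even if the circuit executed it perfectly.

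### B. Related Work

For ideal folds, finite-energy bandlimited signals are determined at every rate above the Nyquist rate [3], [4]. Romero and Shafkulovska [5] showed that this encoding is unstable, and that an energy bound restores stability. For periodic signals, Mulleti and Eldar [6] proved uniqueness when $N>2P+1$ is prime, and Zhang *et al.* [7] characterized all admissible $N$. These two results are the closest to ours. Both need every fold to be ideal. Hysteresis and folding transients have been treated through explicit models of the circuit [8], [9], and lattice methods for integer signals with partial DFT data are studied in [10]. We know of no earlier guarantee near the Nyquist rate that allows both arbitrary non-ideal folds and arbitrarily many ideal ones.

Several of our tools are borrowed. Reducing roots of unity modulo $p$ is familiar from proofs of Chebotarëv's theorem [11]. The zero count in Lemma 4 is in the style of Stepanov [12]. The algorithm uses the rounding idea of Frank and Tardos [13], lattice reduction [14], and $p$-adic lifting as in [15].

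### C. Motivation and Contributions

Call a fold *non-ideal* if $\underline r[k]\notin2\lambda\mathbb Z$. The second experiment of [1] led its authors to suggest a hybrid method, with the Fourier approach reserved for such folds. This raises a question about what any hybrid method can achieve:

> Does Theorem 1 remain true when $M$ is replaced by the number $s$ of non-ideal folds?

Literally, it does not. On prime grids it is true up to a lower-order term, and that term depends on the arithmetic of the grid.

**Contributions.** For known $\lambda$ and prime $p=K-1\ge 2P+3$, we prove the following.

1. **Ideal folds are almost free** (Theorem 2). Without noise, $K\ge2(P+s+1)+\sqrt{8P}$ suffices for every signal and every fault pattern. For each $P$ and all but at most $2P^2$ primes, the exact condition is $K\ge2(P+s+2)$.
2. **The first non-ideal fold has an arithmetic price** (Theorem 3). If $L<G_p$, not even one can be corrected in the worst case. If $L>G_p$, a number proportional to $L$ can be corrected. For $p\equiv 1\pmod 4$, $G_p$ is at least the least odd quadratic non-residue.
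3. **Recovery takes polynomial time** (Theorem 4), given an amplitude bound and polynomially many accurate bits per sample.

The precision required in Theorem 4 is far beyond that of a physical ADC. We make no claim about recovery at a fixed noise level.

**Notation.** We write $\mathbb I_N=\{0,\dots,N-1\}$, identified with $\mathbb Z/N\mathbb Z$, and $\zeta=e^{2\pi\jmath/N}$. The DFT is $\widehat v[j]=\sum_k v[k]\zeta^{-jk}$.

## II. Hybrid Reconstruction Approach

**Signal Model.** The residue $r$ is any real sequence with at most $s$ non-ideal folds, whose positions and heights are unknown. We call $(K,P,s)$ *identifiable* if any two signals that can produce the same $y$ differ by a constant.

For $N>2P$, let $\mathcal V\subset\mathbb C^N$ be the span of the vectors $(\zeta^{jk})_{k\in\mathbb I_N}$ with $1\le|j|\le P$. The map $g\mapsto\underline\gamma/2\lambda$ is a bijection from signals modulo constants onto the real vectors of $\mathcal V$.

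**Lemma 1.** *Let $N>2P$. Then $(K,P,s)$ is identifiable if and only if every nonzero real $f\in\mathcal V$ has more than $2s$ non-integer entries. If identifiability fails, it fails for some $y$ with values in $[-\lambda,\lambda)$.*

*Proof.* If $\gamma_1-r_1=\gamma_2-r_2$, then $f=(\underline\gamma_1-\underline\gamma_2)/2\lambda=(\underline r_1-\underline r_2)/2\lambda$ has at most $2s$ non-integer entries.

Conversely, suppose the non-integer entries of $f\ne0$ lie in $E_1\cup E_2$, with $|E_1|,|E_2|\le s$. Choose signals with $\underline\gamma_1-\underline\gamma_2=2\lambda f$. Choose $r_1$ with $\underline r_1=2\lambda f$ on $E_1$ and $\underline r_1=0$ elsewhere, and put $r_2=r_1-\gamma_1+\gamma_2$. The non-ideal folds of $r_i$ lie in $E_i$, and the two outputs coincide. Adding a common $2\lambda\mathbb Z$-valued sequence to $r_1$ and $r_2$ moves the output into $[-\lambda,\lambda)$. ∎

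### A. Recovery Approach

Unless stated otherwise, $N=p\ge2P+3$ is prime. Put $n=2P$, so that $L=p-n-1$ is even and positive. Our plan is to reduce $\mathcal V$ modulo $p$. A vector then splits into layers, and ideal folds affect only one of them.

**Layers.** Let $\mathcal O$ be the ring of elements of $\mathbb Q(\zeta)$ whose coordinates in the basis $1,\zeta,\dots,\zeta^{p-2}$ have denominators prime to $p$. The minimal polynomial of $\zeta$ is congruent to $(X-1)^{p-1}$ modulo $p$. Hence there is an isomorphism

$$
\mathcal O/p\mathcal O\;\cong\;\mathbb F_p[\varpi]/(\varpi^{p-1}),\qquad \zeta^j\mapsto \exp(j\varpi):=\sum_{i=0}^{p-2}\frac{(j\varpi)^i}{i!}.
$$

The reduction of $v\in\mathcal O^p$ can be written as $\sum_{m=0}^{p-2}v_m\varpi^m$. Each *layer* $v_m$ is a function $\mathbb F_p\to\mathbb F_p$, which we identify with a polynomial of degree less than $p$. Rational numbers reduce into $\mathbb F_p$, so

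$$
v[k]\in\mathbb Q\quad\Longrightarrow\quad v_m(k)=0\ \text{ for all } m\ge1. \tag{1}
$$

Let $\sigma$ be the cyclic shift, $(\sigma v)[k]=v[k+1]$. The space $\mathcal V$ is the solution space of the recurrence

$$
\prod_{1\le|j|\le P}(\sigma-\zeta^j)\,v=0. \tag{2}
$$

This recurrence is monic over $\mathbb Z[\zeta]$, and its first $n$ values can be prescribed freely. Let $\mathcal C$ be the reduction of $\mathcal V\cap\mathcal O^p$ modulo $p$. It is an $\mathbb F_p$-linear space, and a basis can be computed by running (2).

On polynomials of degree less than $p$, Taylor's formula gives $\sigma=\sum_{i<p}\partial^i/i!$, where $\partial$ is the derivative. The operators $\partial$ and $\varpi$ commute and are nilpotent. Therefore

$$
\sigma-\exp(j\varpi)=\sum_{i=1}^{p-1}\frac{\partial^i-(j\varpi)^i}{i!}=(\partial-j\varpi)(1+\text{nilpotent}),
$$

and the last factor is invertible. Define

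$$
F(X)=\prod_{j=1}^P(X^2-j^2)=\sum_{i=0}^n c_iX^{n-i}\in\mathbb F_p[X].
$$

By (2), every $\varphi\in\mathcal C$ is annihilated by $\sum_i c_i\partial^{n-i}\varpi^i$. Comparing powers of $\varpi$ gives

$$
\sum_{i=0}^{\min(m,n)}c_i\,\partial^{n-i}\varphi_{m-i}=0,\qquad 0\le m\le p-2. \tag{3}
$$

Let $\kappa=\kappa(p,P)$ be the length of the longest run of consecutive zeros in $c_0,\dots,c_n$. Since $F$ is even and $c_0c_n\ne0$, the number $\kappa$ is odd.

The next lemma is the key step. It shows that a signal cannot hide in the layer that is occupied by the ideal folds.

**Lemma 2** (First Visible Layer). *Let $0\ne\varphi\in\mathcal C$. Then $\varphi_m\ne0$ for some $m\ge1$, and the least such $m$ satisfies $\deg\varphi_m\le 2P+\kappa$.*

*Proof.* If $\varphi_0=0$, then (3) gives $\partial^n\varphi_m=0$ for the first nonzero layer, so $\deg\varphi_m<n$.

Now let $\varphi_0\neq0$ have degree $d$. By (3), $\partial^n\varphi_0=0$, so $d<n$. Let $i$ be the least index with $i\ge n-d$ and $c_i\ne0$. Then

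$$
1\le i\le n,\qquad i\le n-d+\kappa .
$$

If $\varphi_1=\dots=\varphi_i=0$, then (3) with $m=i$ gives $c_i\partial^{n-i}\varphi_0=0$. This is impossible, because $n-i\le d<p$.

So there is a least $m\geq 1$ with $\varphi_m\ne0$, and $m\le i$. For this $m$, equation (3) reads $\partial^n\varphi_m=-c_m\partial^{n-m}\varphi_0$. Hence either $\deg\varphi_m<n$, or $\deg\varphi_m\le d+m\le n+\kappa$. ∎

**Lemma 3** (Rational Values). *A nonzero $f\in\mathcal V$ has at most $2P+\kappa$ rational entries.*

*Proof.* Suppose it has more. The quantity $\zeta^{Pk}f[k]$ is a polynomial of degree at most $2P$ in $\zeta^k$, so interpolation shows that $f\in\mathbb Q(\zeta)^p$. Multiply $f$ by a power of $p$ so that $f\in\mathcal O^p\setminus p\mathcal O^p$. By Lemma 2, some layer $f_m$ with $m\ge1$ is a nonzero polynomial of degree at most $2P+\kappa$. By (1), it has more than $2P+\kappa$ roots, a contradiction. ∎

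**Gaps.** It remains to bound $\kappa$. Let $J=\{P+1,\dots,p-P-1\}$ be the set of the $L$ out-of-band frequencies.

**Lemma 4.**

(a) *There are an integer $w\geq 1$ and a nonzero $U\in\mathbb F_p[X]$ such that*
$$
U(j)=j^{-w}\ \ (j\in J),\qquad \deg U<L-\kappa,\qquad w+\deg U<p-1.
$$
*In particular, $\kappa<L$.*

(b) $\kappa\le2\sqrt{2P-1}-1<\sqrt{8P}$.

*Proof.* Put $Q=XF=\prod_{|j|\le P}(X-j)$. Its coefficients of $X^u,\dots,X^{u+\kappa-1}$ vanish for some $u$ with $2\le u$ and $u+\kappa\le n+1$.

(a) Write $Q=A+X^{u+\kappa}B$ with $\deg A<u$, and let $R=\prod_{j\in J}(X-j)$. Since $QR=X^p-X$,
$$
X+RA=X^p-X^{u+\kappa}RB .
$$
The right side is divisible by $X^{u+\kappa}$. The left side has degree at most $L+u-1$ and takes the value $j\ne0$ at each $j\in J$. It therefore equals $X^{u+\kappa}U$, with $U\neq0$ and $\deg U\le L-1-\kappa$. Take $w=u+\kappa-1$. Then $U(j)=j^{-w}$ on $J$, and $w+\deg U\le u+L-2<p-1$.

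(b) Write $\kappa=2h+1$, and let
$$
Z(X)=\prod_{j=-P-h}^{P}(X-j).
$$
Its degree $n+1+h$ is less than $p$, by (a). For each $i=0,\dots,h$, the translate $Z(X-i)$ is $Q$ times a polynomial of degree $h$. Its coefficients of $X^{u+h},\dots,X^{u+2h}$ therefore vanish.

Consequently $\partial^{u+h}Z$ vanishes to order at least $h+1$ at each of the points $0,-1,\dots,-h$. This derivative is a nonzero polynomial of degree $n+1-u\le2P-1$. Thus $(h+1)^2\le2P-1$. ∎

We can now answer the question of Section I-C.

**Theorem 2** (Hybrid Sampling Theorem). *Let $P\ge1$ and $s\ge0$.*

(i) *If $p=K-1\ge2P+3$ is prime and*
$$
K\ge2(P+s+1)+\kappa(p,P), \tag{4}
$$
*then $(K,P,s)$ is identifiable. In particular, this holds whenever $K-1$ is prime and $K\ge2(P+s+1)+\sqrt{8P}$.*

(ii) *If $2\le K\le2(P+s+1)$, then $(K,P,s)$ is not identifiable, whether or not $K-1$ is prime.*

(iii) *For each $P$, all but at most $2P^2$ primes $p=K-1$ have the following property: for every $s$, the triple $(K,P,s)$ is identifiable if and only if $K\ge2(P+s+2)$.*

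*Proof.* (i) Condition (4) says that $p-(2P+\kappa)>2s$. Apply Lemmas 1 and 3, and then Lemma 4(b).

(ii) If $N\le2P$, a dimension count gives a nonconstant signal that vanishes at all samples. So let $N>2P$.

Every sum $\sum_{j=1}^Pb_j\sin j\theta$ is $\sin\theta$ times a polynomial of degree less than $P$ in $\cos\theta$. Such sums therefore interpolate arbitrary data at $P$ distinct points of $(0,\pi)$. This gives an odd real $f\in\mathcal V$ with $f[1]=\dots=f[P]=1$. It is an integer at the $2P+1$ indices $|k|\le P$, which leaves $N-2P-1\le2s$ other entries. Apply Lemma 1.

(iii) Primes $p\le2P+1$ are covered by (ii). For larger $p$ we have $\kappa=1$, unless $p$ divides one of the $P$ elementary symmetric functions of $1^2,\dots,P^2$. Each of these is a positive integer of size at most $\prod_{j\le P}(1+j^2)\le(2P)^{2P}$, so it has at most $2P$ prime factors above $2P$. When $\kappa=1$, the claim follows from (i) and (ii), because $K$ is even. ∎

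By the prime number theorem, the least identifiable $K$ is therefore $(2+o(1))(P+s)$ as $P+s\to\infty$.

### B. The Price of the First Non-Ideal Fold

The bound $\sqrt{8P}$ gives no information when $L$ is smaller than about $\sqrt p$. We now determine the number of correctable non-ideal folds, up to a constant factor, for every $L$. Let $O_L$ be the set of the $L$ odd integers of absolute value less than $L$. Then

$$
J=2^{-1}O_L\quad\text{in }\mathbb F_p,
$$

and $O_L$ generates $\mathbb F_p^\times$ exactly when $L>G_p$. Equality $L=G_p$ is excluded by parity.

We need an elementary counting estimate.

**Lemma 5.** *There is an absolute constant $c_*>0$ with the following property. For every odd prime $q$ and every $x\ge q$, at least $c_*x$ odd integers in $[1,x]$ have the form $ab$, where all prime factors of $a$ are less than $q$ and $1\le b\le x/q$.*

*Proof.* Taking $a=1$ gives at least $x/(3q)$ such integers, which settles bounded $q$. Below, $o(1)$ refers to $q\to\infty$, uniformly in $x$. The letter $\ell$ denotes a prime, and we use Mertens' estimate for $\sum1/\ell$.

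Suppose $x<q^2$. The number of odd integers up to $x$ with a prime factor $\ell\ge q$ is at most
$$
\sum_{q\le\ell\le x}\Big(\frac{x}{2\ell}+1\Big)\le\frac x2\big(\log2+o(1)\big).
$$
The remaining $\frac x2(1-\log 2-o(1))$ odd integers qualify with $b=1$.

Suppose $x\ge q^2$. Let $\omega(\nu)$ count the primes $\ell\in[\sqrt q,q)$ that divide $\nu$. The reciprocals of the primes in this interval sum to $\log2+o(1)$. If $\omega(\nu)\ge2$, then $\nu$ qualifies, with $a\geq q$ the product of two of these primes.

The indicator of $\omega\ge2$ is at least $\binom\omega2-2\binom\omega3$. Sum this over odd $\nu\le x$, noting that there are $o(x)$ pairs of primes below $q$. We obtain at least
$$
x\Big(\frac{(\log2)^2}{4}-\frac{(\log2)^3}{3}-o(1)\Big)
$$
qualifying integers. The main term is positive because $\log2<3/4$. ∎

**Theorem 3** (All or Nothing). *There is an absolute constant $c>0$ such that the following holds for every prime $p=K-1\ge2P+3$.*

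(i) *If $L<G_p$, then $(K,P,1)$ is not identifiable.*

(ii) *If $L>G_p$, then (4) holds for every $s\le\max\{1,cL\}$, so $(K,P,s)$ is identifiable.*

For comparison, Theorem 2(ii) excludes $s\ge L/2$.

*Proof.* (i) The set $O_L$ generates a proper subgroup $H$ of $\mathbb F_p^\times$, and $-1\in H$. The DFT of the indicator $\mathbf 1_H$ is real and is constant on cosets of $H$. Since $J\subset2^{-1}H$, it takes a single value $\theta$ on $J$.

Thus $v=\mathbf 1_H-\theta\,\mathbf 1_{\{0\}}$ is real and has no out-of-band frequencies. It is nonconstant, since it takes both values $0$ and $1$. Its cyclic first difference is a nonzero real vector of $\mathcal V$ that is an integer outside $\{-1,0\}$. Apply Lemma 1.

(ii) Put $\mu=L-\kappa$, so that (4) is equivalent to $2s\le\mu$. Take $U$ and $w$ from Lemma 4(a), and set $W(X)=2^{-w}U(X/2)$. Then
$$
\deg W<\mu,\qquad W(x)=x^{-w}\quad(x\in O_L).
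$$

Suppose $W$ were a monomial of degree $l$. Then $x^{w+l}$ would be constant on $O_L$, and hence equal to $1$ on the group that $O_L$ generates. This contradicts $0<w+l<p-1$. So $W$ contains two monomials $X^l$ and $X^{l'}$ with $l>l'$. In particular $\mu\ge2$, which covers $s=1$.

Now consider the subgroup
$$
H=\{a\in\mathbb F_p^\times:\ W(aX)=a^{-w}W(X)\}.
$$
Its elements satisfy $a^{l-l'}=1$, so it is proper. It contains $-1$, because $W(-X)-(-1)^{w}W(X)$ has degree less than $L$ and vanishes on $O_L$. Since $O_L$ generates $\mathbb F_p^\times$, there is a least odd prime $q\le L-1$ outside $H$.

Let $a\in H$, and let $b$ be odd with $1\le b\le(L-1)/q$. Both $b$ and $qb$ lie in $O_L$, so
$$
W(ab)=(ab)^{-w},\qquad W(qab)=(qab)^{-w}.
$$
Hence $ab$ is a root of $W(qX)-q^{-w}W(X)$. This polynomial is nonzero, as $q\notin H$, and has degree less than $\mu$.

The group $H$ contains every odd $a$ whose prime factors are less than $q$. Lemma 5 with $x=L-1<p$ therefore supplies at least $c_*(L-1)$ distinct roots. So $\mu\ge c_*L/2$, and we may take $c=c_*/4$. ∎

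**The Excess Is Unbounded.** Given a prime $p\ge5$, choose $P$ so that $L=G_p-1$. By Theorem 3(i), identifiability fails for

$$
s=1,\qquad K=2(P+s+1)+G_p-3. \tag{5}
$$

We now use the classical construction of large non-residues, due to Fridlender and Salié. Linnik's theorem [17] states that the least prime congruent to $1$ modulo $m$ is $O(m^C)$ for an absolute constant $C$. Take $m$ to be four times the product of the odd primes up to $x$. The resulting prime has $\log p=O(x)$. By quadratic reciprocity, $-1$ and all odd primes up to $x$ are squares modulo $p$, so $G_p>x$. Thus the term $\sqrt{8P}$ in Theorem 2 cannot be replaced by $o(\log P)$.

In the other direction, (5) shows that replacing it by $O(P^\alpha)$ would bound the least odd quadratic non-residue by $O(p^\alpha)$ for $p\equiv1\pmod4$. Under the generalized Riemann hypothesis, $G_p=O(\log^2p)$, by [18] applied to the modulus $2p$. The zero-free half-plane announced in [19] would give a power of $\log p$ by the method of [20, Ch. 9]. Our theorems use neither statement.

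### C. Summary of Recovery Algorithm

Assume (4), and normalize the data as

$$
z=\underline y/2\lambda=f+a+e. \tag{6}
$$

Here $f=\underline\gamma/2\lambda\in\mathcal V$, the vector $a\in\mathbb Z^p$ contains the ideal folds, and $e$ is supported on the set $E$ of non-ideal folds. Put $\mathcal S=\mathbb I_p\setminus E$, so that $|\mathcal S|>2P+\kappa$.

Lemma 2 turns each visible layer into a Reed–Solomon decoding problem. Real data have no layers, so the algorithm first rounds $z$ into $\mathbb Q(\zeta)^p$ in a way that preserves the unknown $a$ and $E$.

**Algorithm 1: Hybrid Recovery.**

*Input:* approximations of $y[k]/\lambda$, the parameters $p,P,s$, an amplitude bound $\beta$ and an accuracy $\eta$.

1. Compute $z=\underline y/2\lambda$.
2. Round $z$ to $z^\circ\in\mathbb Q(\zeta)^p$ by (8) and (9) below.
3. Clear denominators, and repeat for polynomially many rounds:
   - (a) Decode the layers $m=1,\dots,p-2$ in turn.
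   - (b) Subtract a lift of the decoded vector and divide by $p$.
4. Recover the bandlimited part $f^\circ$ of $z^\circ$ by rational reconstruction.
5. Output $2\sum_{l<k}\operatorname{Re}f^\circ[l]$ for $0\le k\le p$.

We first analyze Steps 3 and 4.

**Lemma 6** (Exact Decoding). *Assume (4). Let $z=f+a+e\in\mathbb Q(\zeta)^p$, where $f\in\mathcal V\cap\mathbb Q(\zeta)^p$, $a\in\mathbb Q^p$, and $e$ is supported on a set $E$ of size at most $s$. Then $f$ can be computed from $z$ in time polynomial in $p$ and the bit length of $z$.*

*Proof.* After scaling by an integer, we may assume that $z\in\mathbb Z[\zeta]^p$.

*Integrality.* We claim that $f\in\mathcal O^p$. Otherwise, let $\nu\ge1$ be least with $p^\nu f\in\mathcal O^p$. The reduction of $p^\nu f$ is a nonzero element of $\mathcal C$. On $\mathcal S$ we have $p^\nu f=p^\nu z-p^\nu a$, so by (1) all its layers with $m\ge1$ vanish there. This contradicts Lemma 2. It follows that $a[k]\in\mathcal O$ for $k\in\mathcal S$, and that $z_m=f_m$ on $\mathcal S$ for every $m\ge1$.

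*Decoding modulo $p$.* Suppose $f_1,\dots,f_{m-1}$ are known. By linear algebra, find some $\varphi\in\mathcal C$ with these layers. Lemma 2 shows that $f_m-\varphi_m$ has degree at most $2P+\kappa$. It differs from the known word $z_m-\varphi_m$ in at most $s$ positions.

Polynomials of degree at most $2P+\kappa$ form a Reed–Solomon code of minimum distance $p-2P-\kappa>2s$. The Welch–Berlekamp algorithm [16] decodes such a code up to half its distance in polynomial time, and so yields $f_m$. By Lemma 2 again, the layers $f_1,\dots,f_{p-2}$ determine $f$ modulo $p$.

*Lifting.* Lift the first $2P$ entries of $f\bmod p$ to $\mathbb Z[\zeta]$, with coordinates in $\mathbb I_p$, and run (2). This gives $v\in\mathcal V\cap\mathbb Z[\zeta]^p$ with $v\equiv f\pmod p$, of bit length polynomial in $p$.

If $z[k]-v[k]$ is congruent modulo $p$ to an integer $\alpha_k\in\mathbb I_p$, set $z'[k]=(z[k]-v[k]-\alpha_k)/p$. Otherwise set $z'[k]=0$. The first case holds for every $k\in\mathcal S$. Hence $z'\in\mathbb Z[\zeta]^p$ is an instance of the same problem, with the same $E$ and with bandlimited part $(f-v)/p$. Bit lengths stay polynomially bounded, and $\nu$ rounds give $f$ modulo $p^\nu$.

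*Termination.* The conditions (2) and $f[k]-z[k]\in\mathbb Q$ for $k\in\mathcal S$ form a rational linear system of polynomial size for the coordinates of $f$. By Lemma 3, its solution is unique. Cramer's rule bounds the bit length of that solution by a polynomial that does not depend on $E$. After polynomially many rounds, rational reconstruction [15] returns $f$. ∎

**Theorem 4** (Polynomial-Time Recovery). *Let $p=K-1\ge2P+3$ be prime, and assume (4). Let $\beta\ge1$ and $0<\eta<1$ be powers of two. Suppose that $|\gamma[k]|,|y[k]|\le\beta\lambda$ for all $k$, and that at most $s$ folds are non-ideal. For a suitable*
$$
b=O\big(p^4\log p+p^2\log(\beta/\eta)\big),
$$
*given each $y[k]/\lambda$ to within $2^{-b}$, Algorithm 1 returns each $(\gamma[k]-\gamma[0])/\lambda$ to within $\eta$. It is deterministic and runs in time polynomial in $p$ and $\log(\beta/\eta)$.*

*Proof.* In (6), take $a=0$ on $E$. Then $\|z\|_\infty\le\beta$ and $\|a\|_\infty\le2\beta$.

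*Relations satisfied by the data.* Restriction to $\mathcal S$ is injective on $\mathcal V$, so it is bijective on some subset $\mathcal S_0\subset\mathcal S$ of size $2P$. Cramer's rule gives

$$
d\,v[k]=\sum_{l\in\mathcal S_0}d_{k,l}\,v[l]\qquad(v\in\mathcal V,\ k\in\mathbb I_p), \tag{7}
$$

where $d\ne0$ and each $d_{k,l}$ is a determinant of order $2P$ in powers of $\zeta$, as is $d$. Each is a signed sum of at most $p!$ such powers. The product of the $p-1$ conjugates of $d$ is a nonzero integer, so $|d|\ge(p!)^{-(p-2)}$. Therefore
$$
\|v\|_\infty\le\Lambda\max_{l\in\mathcal S_0}|v[l]|,\qquad \Lambda=p\,(p!)^{p-1}.
$$

Since $z-a=f$ on $\mathcal S$, the vector $z-a$ satisfies (7) for every $k\in\mathcal S$. Adjoin an index $*$ with $z[*]=1$. Each of these relations can then be written as
$$
\sum_{i\in\mathbb I_p}\ \sum_{l\in\mathbb I_p\cup\{*\}}w_{i,l}\,\zeta^iz[l]=0,\qquad w_{i,l}\in\mathbb Z,\qquad\sum_{i,l}|w_{i,l}|\le3\beta\,p\cdot p!.
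$$
The algorithm does not know these relations. We show that it preserves all of them.

*Rounding.* Let $\delta=\eta/(64p\Lambda\beta)$, and consider the $D=p(p+1)$ real numbers $x_{i,l}=z[l]\cos(2\pi i/p)$.

We use [14, Proposition 1.39]. Given $D$ rationals and a rational $0<\delta<1$, it finds in polynomial time an integer $q$ with $1\le q\le q_{\max}=2^{D(D+1)/4}\delta^{-D}$, such that $q$ times each rational is within $\delta$ of an integer. Apply it to approximations of the $x_{i,l}$ with error at most $\delta/q_{\max}$. The stated $b$ provides this accuracy. We obtain integers $\nu_{i,l}$ with

$$
|\nu_{i,l}-qx_{i,l}|\le2\delta. \tag{8}
$$

Define

$$
\psi[l]=\sum_{i\in\mathbb I_p}\nu_{i,l}\zeta^{-i},\qquad z^\circ[l]=\psi[l]/\psi[*]. \tag{9}
$$

Since $\sum_i\cos(2\pi i/p)\zeta^{-i}=p/2$, we have $|\psi[l]-\tfrac{qp}2z[l]|\le2\delta p$. Thus $|\psi[*]|\ge qp/4$ and $\|z^\circ-z\|_\infty\le16\delta\beta$.

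*The relations survive.* Multiply one of the relations by $\zeta^j$ and take real parts. As $z$ is real, this gives $\sum_{i,l}w_{i,l}x_{i+j,l}=0$. By (8), the integer $\sum_{i,l}w_{i,l}\nu_{i+j,l}$ has absolute value at most $6\delta\beta\,p\cdot p!<1$, so it is zero. Multiplying by $\zeta^{-j}$ and summing over $j\in\mathbb I_p$ yields
$$
\sum_{i,l}w_{i,l}\zeta^i\psi[l]=0 .
$$
Hence $z^\circ-a$ also satisfies (7) for every $k\in\mathcal S$.

Let $f^\circ\in\mathcal V$ agree with $z^\circ-a$ on $\mathcal S_0$. By (7), it has entries in $\mathbb Q(\zeta)$ and agrees with $z^\circ-a$ on all of $\mathcal S$. Lemma 6 therefore computes $f^\circ$ from $z^\circ$, whose bit length is polynomial.

Finally, $f^\circ-f=z^\circ-z$ on $\mathcal S_0$, so $\|f^\circ-f\|_\infty\le16\Lambda\delta\beta=\eta/(4p)$. The sums in Step 5 have error at most $\eta/2$, and we evaluate them to within a further $\eta/2$. ∎

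## III. Worked Examples

The following examples are exact and can be checked by hand.

**Example 1: Every Step May Fold.** For $P=3$ we have $F=X^6-14X^4+49X^2-36$, so $\kappa=1$ for every prime $p\ge11$. On these grids, identifiability is equivalent to $K\ge2(s+5)$. With $K=18$, all 17 steps may contain folds, and any four of them may be non-ideal. At the same $K$, Theorem 1 allows five folds in total.

**Example 2: A Long Gap.** For $P=4$,
$$
F=X^8-30X^6+273X^4-820X^2+576 .
$$
Since $273=13\cdot21$ and $13$ divides no other listed coefficient, $\kappa(13,4)=3$. Also $L=4<G_{13}=5$. The vector in the proof of Theorem 3(i) has $11=2P+\kappa$ integer entries, so Lemma 3 is attained. Thus $p=13$ is one of the exceptions in Theorem 2(iii).

**Example 3: A Legendre Sequence.** Modulo $109$, the numbers $-1,3,5,7$ are squares, and $2$ is not. Let $v[k]$ be the Legendre symbol $\left(\frac{k}{109}\right)$ for $k\ne0$, and let $v[0]=\sqrt{109}$. By Gauss's evaluation of quadratic sums, $\widehat v$ vanishes at $j=50,\dots,59$.

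So $2\lambda v$ is the sample sequence of a signal of degree at most $49$, and all but one of its samples in a period lie on the grid $2\lambda\mathbb Z$. One non-ideal fold defeats $K=110$ samples, although $2(P+s+1)=102$.

**Example 4: Primality Cannot Be Dropped.** If $N=6P$, every sample of $4\lambda\cos(2\pi Pt/\tau)$ lies in $2\lambda\mathbb Z$; see also [7]. Hence $K=6P+1$ fails even for $s=0$, although it exceeds $2(P+1)+\sqrt{8P}$.

## IV. Conclusions and Take-Home Message

On a prime grid, with a known threshold and exact samples, each non-ideal fold costs two samples. Beyond the count $2(P+s+1)$, allowing arbitrarily many ideal folds adds fewer than $\sqrt{8P}$ to the sufficient condition. This overhead is unbounded, and for a single non-ideal fold it is determined exactly by $G_p$. Three questions remain open.

- The worst-case overhead lies between the orders $\log P$ and $\sqrt P$. A better bound on the gaps of $\prod_{j\le P}(X^2-j^2)$ modulo $p$ would improve Theorems 2 and 4 at once.
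- When $L$ is at most of order $\sqrt p$, Theorem 3 gives the number of correctable folds only up to a constant factor. Is this number $(1/2-o(1))L$ whenever $L/G_p\to\infty$?
- Algorithm 1 requires exponentially small noise. We do not know how much precision is necessary near the threshold (4).

## References

[1] A. Bhandari, F. Krahmer and T. Poskitt, "Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC," arXiv:2105.05818, 2021.

[2] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[3] A. Bhandari and F. Krahmer, "On identifiability in unlimited sampling," in *Proc. SampTA*, 2019.

[4] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[5] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

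[6] S. Mulleti and Y. C. Eldar, "Modulo sampling of FRI signals," *IEEE Access*, 2024.

[7] Q. Zhang, J. Zhu, F. Qu, Z. Zhu and D. W. Soh, "On the identifiability from modulo measurements under DFT sensing matrix," arXiv:2401.00194.

[8] D. Florescu, F. Krahmer and A. Bhandari, "The surprising benefits of hysteresis in unlimited sampling: Theory, algorithms and experiments," arXiv:2111.12675, 2021.

[9] M. Beckmann and J. Jeschke, "Generalized modulo hysteresis encoding," arXiv:2608.01270, 2026.

[10] H. Levinson and I. Viviano, "Recovery of integer signals from limited DFT samples: Lattice methods and stability analysis," arXiv:2608.17024, 2026.

[11] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[12] S. A. Stepanov, "On the number of points of a hyperelliptic curve over a finite prime field," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 33, 1969.

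[13] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[14] A. K. Lenstra, H. W. Lenstra, Jr. and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[15] J. D. Dixon, "Exact solution of linear equations using $p$-adic expansions," *Numer. Math.*, vol. 40, 1982.

[16] L. R. Welch and E. R. Berlekamp, "Error correction for algebraic block codes," U.S. Patent 4,633,470, 1986.

[17] Yu. V. Linnik, "On the least prime in an arithmetic progression I, II," *Mat. Sbornik*, vol. 15, 1944.

[18] E. Bach, "Explicit bounds for primality testing and related problems," *Math. Comp.*, vol. 55, 1990.

[19] OpenAI, "The quasi-Riemann hypothesis: A zero-free half-plane $\Re s>7/8$," preprint, github.com/openai/math, 2026.

[20] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, Amer. Math. Soc., 1994.
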